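# Permanent sample deletion in online core vector machines: the optimal probability of an exact MEB

Claude

*Autonomous unpublished manuscript*

**Abstract**

The online core vector machine (OCVM) permanently deletes training samples that do not affect the current minimum enclosing ball (MEB). A deleted sample may be needed after new samples arrive. This paper determines how often a learner with small memory can still end with the exact MEB when the data are split and ordered at random. Suppose that the final ball is supported by $s$ of the $n$ samples. (1) With training fraction $\tau$, the OCVM with zero tolerance is exact with probability at least $\sum_{j=0}^s\tau^j(1-\tau)^{s-j}/(s-j)!$. (2) In $\mathbb R^d$, a new algorithm stores $\mathrm{poly}(d,\log n)$ samples and is exact after $p$ passes with essentially the probability that a random permutation of $s$ objects has fewer than $p$ descents. It needs about $d/2$ passes, whereas the known bound for such memory, which holds for arbitrary order, is $O(d\log n)$. (3) Both probabilities are optimal. For $d\ge 2s$, even $o(n)$ bits of memory cannot improve them. In the plane, the optimal probabilities for one, two and three passes are $1/6$, $5/6$ and $1$.

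**Keywords:** Minimum enclosing ball; Core vector machine; Sample deletion; Random-order stream; Eulerian numbers

## 1. Introduction

Core vector machines (CVMs) train a classifier by computing an MEB in the feature space [2]. The OCVM of Wang, Zhang, Zhang and Qiao [1] makes this computation online by discarding samples in two places:

- in an off-line step, training samples that are certified to lie inside the MEB of the training set are deleted;
- in an online step, a new sample is stored only if it lies outside the current ball.

The deletion theorem of [1] protects the MEB of the training set. It does not protect later balls, because the center moves and may expose a deleted sample. Nevertheless, in the experiments of [1], where the data are divided at random, the online and batch classifiers almost coincide. This suggests a question: *for an arbitrary data set presented at random, how likely is permanent deletion to be harmless, and can a better deletion rule make it more likely?*

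The answer depends on the number $s$ of samples that support the final ball. A *descent* of a sequence $y_1,\dots,y_s$ is an index $j$ with $y_{j+1}<y_j$. Define

$$G_s(\tau)=\sum_{j=0}^{s}\frac{\tau^j(1-\tau)^{s-j}}{(s-j)!},\qquad E_s(p)=\frac{\#\{\text{permutations of }1,\dots,s\text{ with fewer than }p\text{ descents}\}}{s!}.$$

The numerator of $E_s(p)$ is a sum of Eulerian numbers, and $G_s(0)=E_s(1)=1/s!$. We prove three results.

- **The OCVM guarantee.** With training fraction $\tau$, the OCVM is exact with probability at least $G_s(\tau)$, for every data set and every kernel.
- **A filtered admission algorithm.** In $\mathbb R^d$, storing $\mathrm{poly}(d,\log n,1/\eta)$ samples suffices to be exact after $p$ passes with probability at least $(1-\eta)E_s(p)$. The same holds for linear programming and all other LP-type problems.
- **Optimality.** No learner with $o(n)$ bits of memory improves either probability when $d\ge2s$. No learner with $o(n^{1/d})$ bits does so in the extreme case $s=d+1\ge3$.

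Section 2 discusses earlier work and Section 3 fixes the models. Sections 4, 5 and 6 establish the three results in turn, and Section 7 concludes. The supporting lemmas are stated and proved in Appendix A.

## 2. Literature review on sample deletion and streaming MEB algorithms

Syed et al. [3] proposed retraining a support vector machine on its old support vectors and the new samples. Usunier et al. [4] gave averaged accuracy guarantees for approximate incremental training. Safe deletion rules for a fixed data set appear in [1,5]. Ramesh [6] recently gave an explicit example in which a deleted sample becomes a support vector after an insertion. None of these works bounds the probability of exact recovery.

For streams in arbitrary order, Agarwal and Sharathkumar [7] proved a one-pass approximation barrier by hiding a point opposite to a later point. Giliberti et al. [8] determined the optimal one-pass ratio $2/\sqrt e$ in high dimension, using a branching family of configurations. Çekirge et al. [9] compute a $(1+\varepsilon)$-approximation in $O(d^2\log(1/\varepsilon))$ passes with small memory.

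The closest results concern exact solutions. Improving on Chan and Chen [10], Assadi et al. [11] solve linear programs and the MEB problem in $O(dr)$ passes with memory $n^{1/r}\mathrm{poly}(d,\log n)$. This gives $O(d\log n)$ passes with memory $\mathrm{poly}(d,\log n)$. They also show that, in arbitrary order, any constant number of passes requires memory $n^{\Omega(1)}$ even for planar linear programs. Theorem 2 shows that random order removes the dependence of the number of passes on $n$. This is not automatic: with polylogarithmic memory, the median needs $\Omega(\log\log n)$ passes even in random order [12].

Several ideas below come from earlier work. Clarkson's algorithms [13] rest on the fact that every non-optimal solution is violated by a member of the optimal basis, and on counting such violations. Our filter combines this counting with filtering in the spirit of Freund's boosting by majority [14]. The impossibility proof uses pointer chasing [15] with the input allocated at random, as in Chakrabarti et al. [16]. Factorial error probabilities for following a path in a random-order stream appear in [17, Section 2.2]. To our knowledge, the exact laws $G_s$ and $E_s$ for the MEB, their attainment with small memory, and the construction with $d+1$ support samples in $\mathbb R^d$ are new.

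## 3. Brief review of the online core vector machine

### 3.1. Minimum enclosing balls

Let $P$ be a set of $n$ samples, identified with their feature vectors. Repeated points count as different samples. Write $\mathrm{rad}(Q)$ for the radius of $\mathrm{MEB}(Q)$. The ball $\mathrm{MEB}(\emptyset)$ is empty and has radius $-\infty$.

A subset $Q\subset P$ is *exact* (for $P$) if $\mathrm{MEB}(Q)=\mathrm{MEB}(P)$. A *support set* is an exact subset of minimum size. Throughout, $B$ is a fixed support set of $P$ and $s=|B|$. We use four standard facts. The first two follow from uniqueness of the MEB.

- **(F1)** If $Q\subset P$ is not exact, then $\mathrm{rad}(Q)<\mathrm{rad}(P)$. Hence every exact set has a sample outside $\mathrm{MEB}(Q)$.
- **(F2)** A subset of $P$ that contains an exact set is exact.
- **(F3)** In $\mathbb R^d$, support sets have at most $\nu:=d+1$ samples.
- **(F4)** A ball containing $P$ equals $\mathrm{MEB}(P)$ if and only if its center is in the convex hull of the samples on its boundary.

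### 3.2. The OCVM algorithm

With tolerance $\varepsilon=0$, the method of [1] takes the following form. Step 1 allows any safe deletion rule, including that of [1].

**Algorithm 1.** OCVM with zero tolerance.

1. Given the training set $T$, keep a subset $K\subset T$ with $\mathrm{MEB}(K)=\mathrm{MEB}(T)$.
2. For each new sample $x$, *admit* it (add it to $K$) if $x\notin\mathrm{MEB}(K)$, and discard it otherwise.
3. Return $\mathrm{MEB}(K)$.

### 3.3. The learning models

The data set $P$ is arbitrary. Only its presentation is random.

- **Two-step model.** Each sample is placed in $T$ independently with probability $\tau$. The learner has unrestricted access to $T$ and afterwards retains only its memory. The other samples then arrive once, in uniformly random order.
- **$p$-pass model.** The samples are put in a uniformly random order and read $p$ times in that same order.

A learner knows $n$, may be randomized, and *succeeds* if it returns $\mathrm{MEB}(P)$. It has $m$ bits of memory if it retains at most $m$ bits before each new sample. Its computation is unrestricted.

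## 4. Exactness of the OCVM algorithm

The analysis uses Lemmas 1 and 2.

**Theorem 1.** *In the two-step model, in any feature space, Algorithm 1 succeeds with probability at least $G_s(\tau)$. In $\mathbb R^d$, the expected number of samples admitted in Step 2 is $O(n^{1-\gamma})$, where $\gamma=1/(2\,\nu!\ln(2\nu))$.*

**Proof.** Condition on $T_0=T\setminus B$. For $j=0,\dots,s$, choose a $j$-element set $A_j\subset B$ that maximizes $\mathrm{rad}(T_0\cup A_j)$. The events $T\cap B=A_j$ are disjoint and have probabilities $\tau^j(1-\tau)^{s-j}$. It suffices to show that, given the $j$-th event, the algorithm succeeds with probability at least $1/(s-j)!$.

If $T$ is exact, success is certain by (F2). Otherwise (F1) gives a sample $b\in B\setminus T$ outside $\mathrm{MEB}(T)$. We claim that Step 1 then keeps all of $A_j$. If it deleted some $a\in A_j$, then $\mathrm{MEB}(T\setminus\{a\})=\mathrm{MEB}(T)$ by (F2). Since $b$ is outside this ball,

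$$\mathrm{rad}\big((T\setminus\{a\})\cup\{b\}\big)>\mathrm{rad}(T),$$

which contradicts the choice of $A_j$. Lemma 1 with $W=P\setminus T$ and $A=B\setminus A_j$ now gives the probability $1/(s-j)!$.

The second assertion follows by summing the bound of Lemma 2 over $t\le n$. □

## 5. The filtered admission algorithm

Algorithm 1 makes progress because the outside of a non-final ball always contains a missing support sample. That region may also contain many other samples, and the memory bound of Theorem 1 is only slightly sublinear. We therefore replace it by a *filter*: a region that still contains a missing support sample but contains only polylogarithmically many samples in all.

### 5.1. Description of the algorithm

Let $P\subset\mathbb R^d$, $n\ge 2$ and $\eta\in(0,1)$. Set

$$k=\lceil\log_2n\rceil,\quad L=\nu k,\quad \Lambda=3\nu Lk,\quad h=\Big\lfloor\frac{\eta n}{24\nu^2}\Big\rfloor,\quad \ell=\Big\lfloor\frac{\eta h}{4\nu L}\Big\rfloor .$$

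If $\ell=0$, then $n=O(\nu^4k/\eta^2)$ and all samples can be stored. Assume from now on that $\ell\ge1$.

Cut the positions $1,\dots,n$ into $\lfloor n/h\rfloor$ consecutive segments. All have length $h$ except the last, whose length lies in $[h,2h)$. The first $L\ell$ positions of a segment form its *window*. A window consists of $L$ *rounds* of $\ell$ positions each.

**Algorithm 2.** Filtered admission.

1. Start with $K=\emptyset$ and no active filter.
2. In every pass, process every window as follows, for $j=1,\dots,L$.
   - The *level* of a sample is the number of balls among $D_1,\dots,D_{j-1}$, recorded during this visit to the window, that do not contain it.
   - For each $i=0,\dots,k-1$, admit the first $2L\Lambda$ samples of level $i$ in round $j$, or all of them if there are fewer. Samples already in $K$ count towards this quota.
   - At the end of round $j$, record $D_j=\mathrm{MEB}(K)$.
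3. At the end of each window, activate the filter $F=\{x: x\text{ is outside at least }k\text{ of }D_1,\dots,D_L\}$. Filters stay active.
4. At every position, admit the current sample if it belongs to an active filter.
5. After $p$ passes, return $\mathrm{MEB}(K)$.

### 5.2. Theoretical analysis of the algorithm

Lemma 3 shows that each filter contains a missing support sample. Lemma 4 shows that it contains few samples.

**Theorem 2.** *Let $1\le p\le d+2$. In the $p$-pass model, Algorithm 2 can be run with $O(\nu^{10}\eta^{-3}\log^5n)$ stored samples so that it succeeds with probability at least $(1-\eta)E_s(p)$. If $p\ge s+1$, it succeeds with probability at least $1-n^{-2\nu}$.*

**Proof.** *Memory.* Step 2 admits at most $2kL^2\Lambda=O(\nu^4k^5)$ samples per window. By Lemma 4, with probability at least $1-n^{-2\nu}$ every filter contains at most $1+2L\Lambda n/\ell=O(\nu^7k^4/\eta^2)$ samples. There are $O(\nu^3/\eta)$ windows over all passes, and each recorded ball is described by at most $\nu$ samples. This gives the stated bound.

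We stop with failure if the bound is exceeded. Since $n\ge24\nu^2/\eta$, this costs probability at most

$$n^{-2\nu}\le\frac{\eta}{2\,\nu!}\le\frac\eta2E_s(p).\tag{1}$$

In the rest of the proof the algorithm runs without a memory limit and for unboundedly many passes. Time is the number of samples read. Every time interval $(t,t+3h]$ contains a whole window.

*The case $p\ge s+1$.* By Lemma 3, during any $n+3h$ consecutive steps $K$ either ends up exact or gains a sample of $B$. So in every order $K$ is exact by time $s(n+3h)\le(s+1)n$.

*General $p$.* Let $Y$ be the set of positions occupied by $B$. Call $Y$ *spread* if it meets no window and any two of its positions are at cyclic distance greater than $3h$. The probability that $Y$ is not spread is at most

$$\frac{sL\ell}{h}+\binom s2\frac{6h}{n-1}\le\frac\eta4+\frac\eta4.\tag{2}$$

Condition on a spread $Y$ and on the positions of all samples of $P\setminus B$. What remains random is a uniform bijection $\sigma:B\to Y$.

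Say that $b\in B$ is *called* at the first time an active filter contains it, or at time $\infty$ if this never happens. List $B$ as $b_1,\dots,b_s$ in order of calling, with ties broken by a fixed order on $B$. Put $y_j=\sigma(b_j)$.

We claim that $(y_1,\dots,y_s)$ is a uniformly random ordering of $Y$. Suppose that two bijections produce the same $b_1,\dots,b_{j-1}$ and agree on these samples. A sample of $B$ that has not been called is ignored when read, because it lies in no window. The two runs therefore coincide up to and including the first time that a sample of $B\setminus\{b_1,\dots,b_{j-1}\}$ is called, and so they produce the same $b_j$. By induction, the map $\sigma\mapsto(y_1,\dots,y_s)$ is injective. It is thus a bijection between two sets of size $s!$, which proves the claim.

Let $t_0=0$, and let $t_j$ be the first time after $t_{j-1}$ at which position $y_j$ is read. We show by induction that at time $t_j$ the set $K$ is exact or contains $b_1,\dots,b_j$. Since $Y$ is spread, a whole window lies between $t_{j-1}$ and $t_j$; for $j=1$ it is the first window. If $K$ is not exact at the end of this window, Lemma 3 and the induction hypothesis show that a sample of $B\setminus\{b_1,\dots,b_{j-1}\}$ has been called. Then $b_j$ has been called, and it is admitted by time $t_j$.

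Hence $K$ is exact at time $t_s$. A new pass begins between $t_j$ and $t_{j+1}$ precisely when $y_{j+1}<y_j$, so $t_s\le pn$ with conditional probability $E_s(p)$. Together with (1) and (2), this proves the theorem. □

## 6. Optimality of the two algorithms

### 6.1. A bound for all learners

In the hard data sets, each support sample indicates which of many similar samples is the next one.

Let $[N]=\{1,\dots,N\}$. A *pointer system* consists of disjoint finite layers $V_1,\dots,V_s$ of nodes, where $V_1$ contains only a root. For $j<s$, each $v\in V_j$ has $N$ distinct successors $v[1],\dots,v[N]\in V_{j+1}$. An assignment $X$ gives every node $v$ a pointer $X_v\in[N]$. It defines a *path* and a *word* by

$$v_1=\text{root},\qquad v_{j+1}=v_j[X_{v_j}],\qquad w(X)=(X_{v_1},\dots,X_{v_s}).$$

A *realization* is a choice of points $q(v,x)$ such that, for every $X$, the data set $P_X=\{q(v,X_v)\}_v$ has support size $s$ and $\mathrm{MEB}(P_X)$ determines $w(X)$. Lemmas 6 and 7 construct realizations, and Lemma 5 limits what can be learned about the word.

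**Theorem 3.** *Let $N\ge2$, and consider either of the following cases:*

*(a) $d\ge2$, $s=d+1$ and $n=1+N+\dots+N^d$;*

*(b) $s\ge2$, $d\ge2s$ and $n=1+(s-1)N$.*

*For every learner in the $p$-pass model with $m\ge s\ln N$ bits of memory, there is a set of $n$ samples in $\mathbb R^d$ with support size $s$ on which its success probability is at most*

$$E_s(p)+4s^2(pm/N)^{1/3}.$$

*In the two-step model the same holds with the bound $G_s(\tau)+4s^2(m/N)^{1/3}$. In case (b) all samples have the same norm, as the CVM requires.*

**Proof.** Take the realization of Lemma 6 or Lemma 7 and let $X$ be uniform. In the two-step model put $p=1$. We may assume that $\xi:=(pm/N)^{1/3}\le1$. Let $M=\lceil1/\xi\rceil\le2/\xi$.

Give every node an independent random *owner*. In the $p$-pass model the owner is uniform in $\{1,\dots,M\}$. In the two-step model it is $0$ with probability $\tau$, and otherwise uniform in $\{1,\dots,M\}$. Order the nodes of each owner uniformly at random. The samples of player $0$ form the training set. Listing the samples of players $1,\dots,M$ in succession gives a uniformly random order of the rest.

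The players simulate the learner by writing its memory on a board after each turn. They speak in the order $1,\dots,M$ repeated $p$ times, or in the order $0,1,\dots,M$. The last speaker turns the returned ball into a guess of $w(X)$, which is correct if the learner succeeds. Once the owners, the orders and the learner's random bits are fixed, this is a protocol as in Lemma 5, with $C\le4pMm$.

The path depends only on $X$, so the owners of $v_1,\dots,v_s$ are independent. Two of them are equal and nonzero with probability at most $s^2/(2M)$. Outside this event there is no clash in the sense of Lemma 5, and by symmetry the nonzero owners are in uniformly random relative order. The chase of Lemma 5 is then completed in exactly the following cases.

- In the $p$-pass model, the sequence of owners has fewer than $p$ descents. This contributes probability at most $E_s(p)$.
- In the two-step model, for some $j$ the first $j$ owners are $0$ and the others are nonzero and increasing. This contributes probability at most $G_s(\tau)$.

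By Lemma 5, the success probability averaged over $X$ exceeds $E_s(p)$, respectively $G_s(\tau)$, by at most

$$\frac{s^2}{2M}+\frac1N+2s^2\sqrt{\frac{pMm}{N}}\le\Big(\frac12+\frac14+2\sqrt2\Big)s^2\xi\le4s^2\xi .$$

Some $X$ is no better than the average. □

### 6.2. Consequences

Each hard family uses at most $n^2$ different points, so a stored sample costs $O(\log n)$ bits. Theorem 3 therefore covers every rule that stores $o(N/\log n)$ samples. In this subsection $d,s,p,\tau$ are fixed and $n\to\infty$ through the sizes in Theorem 3.

*The two-step model.* Let Step 1 of Algorithm 1 keep a support set of $T$. By Theorem 1 and Markov's inequality, the algorithm stores at most $n^{1-\gamma/2}$ samples with probability $1-o(1)$. So for $d\ge2s$ its worst-case success probability is $G_s(\tau)+o(1)$, and no learner with $o(n)$ bits does better. For example, $G_3(0.8)\approx0.657$ and $G_{41}(0.8)\approx1.4\times10^{-4}$.

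*The $p$-pass model.* Take $\eta=1/\log n$ in Theorem 2, and note that $E_s(p)$ is nonincreasing in $s$. For $d\ge2$, consider any budget between a suitable multiple of $\log^8n$ samples and $o(n^{1/d}/\log n)$ samples. The best success probability that can be guaranteed on all data sets in $\mathbb R^d$ is then $E_{d+1}(p)+o(1)$.

**Table 1.** Optimal probability of the exact MEB in $\mathbb R^d$.

| | $p=1$ | $p=2$ | $p=3$ | $p=4$ | $p=5$ |
|---|---|---|---|---|---|
| $d=2$ | 1/6 | 5/6 | 1 | 1 | 1 |
| $d=3$ | 1/24 | 1/2 | 23/24 | 1 | 1 |
| $d=4$ | 1/120 | 9/40 | 31/40 | 119/120 | 1 |

The number of descents of a random permutation of $s\ge2$ objects has mean $(s-1)/2$ and variance $(s+1)/12$. By Chebyshev's inequality, $d/2\pm O(\sqrt d)$ passes are necessary and sufficient for any fixed success probability in $(0,1)$.

### 6.3. Remarks

- The proofs of Theorems 1 and 2 use only (F1)–(F3). Reading "violates" for "lies outside", they hold for every LP-type problem [18] of combinatorial dimension at most $\nu$. This includes linear programming and hard-margin linear support vector machines.
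- The probability bound of Theorem 1 holds for all kernels. Theorem 2 saves memory only when the feature dimension is small compared with $n$. Its exponents have not been optimized, and no experiments are reported.
- Theorem 3 is a worst-case statement about exact balls. Its balls become close to each other as $n$ grows, so it makes no claim for a fixed tolerance $\varepsilon>0$. It does not conflict with the experiments of [1].

## 7. Conclusion

When data are presented at random, permanent deletion is harmless with a probability governed by the number of support samples. In the worst case these samples must be discovered one after another, and the optimal success probability is the chance that they arrive in a suitable order. The OCVM attains this optimum in its own two-step model. Filtered admission attains it for any number of passes with polylogarithmic memory.

Two questions remain open. We do not know whether Algorithm 1 itself admits only polylogarithmically many samples in fixed dimension. We also do not know whether the memory range $n^{1/d}$ in Theorem 3(a) can be enlarged.

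## Appendix A. Lemmas and their proofs

**Lemma 1.** *Let $K_0$ and $W$ be disjoint sets of samples, and let $A\subset W$ be such that $K_0\cup A$ is exact for $K_0\cup W$. Run Step 2 of Algorithm 1 from $K=K_0$ on a random order of $W$. Condition on the set of positions occupied by $A$ and on the order of $W\setminus A$. With probability at least $1/|A|!$, the set $K$ is exact for $K_0\cup W$ once all these positions have been read.*

**Proof.** Let $a=|A|$, and expose the occupants of the $a$ positions in order. Call the run *good* after $i$ of them if $K$ is exact or contains the first $i$ occupants. The run is good for $i=0$.

Suppose that it is good after $i-1$ positions and that $K$ is not exact just before the $i$-th. By (F1), one of the $a-i+1$ unseen samples of $A$ is outside the current ball. With probability $1/(a-i+1)$ this sample occupies the $i$-th position, and it is then admitted. So the run is good after all $a$ positions with probability at least $1/a!$, and then $K$ is exact by (F2). □

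**Lemma 2.** *In $\mathbb R^d$, given $T$ and the outcome of Step 1, Algorithm 1 admits the $t$-th new sample with probability at most $2t^{-\gamma}$.*

**Proof.** Let $I=\lfloor\log_{2\nu}t\rfloor$. For $0\le i\le I$, let $W_i$ be the set of the last $(2\nu)^i$ samples among the first $t$, and let $K_i$ be the stored set just before $W_i$ begins. Let $\mathcal H_i$ be the information consisting of the unordered set $W_i$ and the ordered stream before it. This information grows as $i$ decreases.

The event $Z_i=\{W_i\subset\mathrm{MEB}(K_i)\}$ is determined by $\mathcal H_i$ and implies $Z_{i-1}$. The event $Z_0$ says that the $t$-th sample is discarded.

Condition on $\mathcal H_i$, where $i\ge1$. Let $A$ be the intersection of $W_i$ with a support set of $K_i\cup W_i$, so $|A|\le\nu$. With probability at least $1/2$ the set $A$ avoids $W_{i-1}$. In that case Lemma 1 gives $Z_{i-1}$ with probability at least $1/\nu!$. Hence $Z_0$ fails with probability at most $(1-1/(2\,\nu!))^{I}\le2t^{-\gamma}$. □

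The next two lemmas concern Algorithm 2.

**Lemma 3.** *Let $K^0$ be the stored set at the start of a window. At the end of the window, either $K$ is exact or the new filter contains a sample of $B\setminus K^0$.*

**Proof.** If $K$ is not exact, then by (F2) none of $D_1,\dots,D_L$ equals $\mathrm{MEB}(P)$. Each of these balls contains $K^0$, and by (F1) each misses a sample of $B$. Some sample of $B\setminus K^0$ is therefore missed at least $L/\nu=k$ times. □

**Lemma 4.** *With probability at least $1-n^{-2\nu}$, every filter of every pass contains at most $1+2Lu$ samples of $P$, where $u=\Lambda n/\ell$.*

**Proof.** The same order is used in every pass, so we take a union bound over all possible histories. By (F3), every recorded ball belongs to a fixed family of at most $n^\nu$ balls.

Fix the positions of a round, a list $D_1,\dots,D_j$ from this family with $j\le L$, and a level $i<k$. There are at most $nkLn^{\nu L}$ choices. Let $A$ be the set of samples of $P$ outside exactly $i$ of $D_1,\dots,D_{j-1}$, and let $U=A\setminus D_j$. Call the choice *bad* if

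$$|U|>\frac{|A|}{2L}+u\tag{3}$$

and the first $2L\Lambda$ samples of $A$ in the round (all of them, if there are fewer) avoid $U$.

For a bad choice, one of two events occurs.

- The round contains no sample of $U$. Under (3), this has probability at most $(1-|U|/n)^\ell\le e^{-\Lambda}$.
- The first $2L\Lambda$ samples of $A$, in cyclic order from the start of the round, exist and avoid $U$. They form a uniformly random subset of $A$, so under (3) this has probability at most $(1-1/(2L))^{2L\Lambda}\le e^{-\Lambda}$.

We have $e^{-\Lambda}\le n^{-3\nu L}$, $k\le L\le n$ and $\nu,L\ge2$. A bad choice therefore exists with probability at most $n^{4-2\nu L}\le n^{-2\nu}$.

Suppose that there is none, and consider any window of the run. The recorded ball $D_j$ contains all samples admitted in round $j$, so (3) fails for every round $j$ and every level $i<k$.

Let $n_i$ be the number of samples of $P$ outside at least $i$ of $D_1,\dots,D_L$. A sample counted by $n_{i+1}$ belongs to the set $U$ of level $i$ in some round, and every set $A$ of level $i$ has size at most $n_i$. Summing over the rounds gives $n_{i+1}\le n_i/2+Lu$. Hence $n_k\le n2^{-k}+2Lu\le1+2Lu$. □

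For the next lemma, fix a pointer system and publicly known owners of its nodes. The assignment $X$ is uniform, and each player sees only the pointers of its own nodes. The players speak in a fixed sequence of $J$ turns, in which player $0$ can have only the first turn. In each turn the speaker writes $m$ bits, determined by its pointers and the board. The last speaker also writes a guess of $w(X)$.

The *chase* starts with $v_1$ as its current node. In each turn it advances along the path for as long as the current node belongs to the speaker. It is *completed* if it passes $v_s$. A *clash* is a pair $v_j,v_{j+1}$ with the same nonzero owner.

**Lemma 5.** *Let $C=Jm+2s\ln N$. The probability that the guess is correct, the chase is not completed, and there is no clash is at most $1/N+s^2\sqrt{C/N}$.*

**Proof.** Let each speaker begin its turn by *revealing* on the board, one at a time, the pointers of the nodes that the chase passes in that turn. The full board is determined by the messages, the word and the guess. It therefore takes at most $2^{Jm}N^{2s}\le e^C$ values.

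The writer of each entry is determined by the earlier entries, and the entry depends only on them and on the writer's pointers. Consequently, given any initial part $\pi$ of the board, the inputs of different players are independent. Moreover, an entry does not change the conditional distribution of the pointers of any player other than its writer. Write $\delta(v\mid\pi)$ for the total variation distance between the distribution of $X_v$ given $\pi$ and the uniform distribution.

Let $\Gamma_j$ be the board at the moment $v_j$ becomes current. Let $\mathcal A_j$ be the event that this moment occurs and that there is no clash among $v_1,\dots,v_j$. Let $\Pi_j$ be the board just before $X_{v_j}$ is revealed, or the full board if it is never revealed. Whether an initial part of the board equals $\Pi_j$ can be read from that part. Also, $\Pi_j$ determines whether $\mathcal A_j$ holds and, if so, determines $v_j$.

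On $\mathcal A_j$ the owner of $v_j$ writes nothing between $\Gamma_j$ and $\Pi_j$. We can therefore define

$$\epsilon_j=\mathbb E\big[1_{\mathcal A_j}\,\delta(v_j\mid\Gamma_j)\big]=\mathbb E\big[1_{\mathcal A_j}\,\delta(v_j\mid\Pi_j)\big],$$

and $\epsilon_1=0$.

On $\mathcal A_{j+1}$ there are two cases. If $v_j$ and $v_{j+1}$ have different owners, then $\delta(v\mid\Gamma_{j+1})=\delta(v\mid\Pi_j)$ at $v=v_{j+1}$. If both belong to player $0$, then $\Gamma_{j+1}$ consists only of $X_{v_1},\dots,X_{v_j}$, and $\delta(v_{j+1}\mid\Gamma_{j+1})=0$. Since $0\le\delta\le1$, replacing $X_{v_j}$ by a uniform value gives

$$\epsilon_{j+1}\le\mathbb E\big[1_{\mathcal A_j}\,\delta(v_j[X_{v_j}]\mid\Pi_j)\big]\le\epsilon_j+\mathbb E\Big[1_{\mathcal A_j}\frac1N\sum_{x=1}^N\delta(v_j[x]\mid\Pi_j)\Big].\tag{4}$$

Given $\Pi_j=\pi$, the assignment $X$ is uniform on a set of density $\rho=\Pr(\Pi_j=\pi)$. Subadditivity of entropy and Pinsker's inequality give $\sum_v2\,\delta(v\mid\pi)^2\le\ln(1/\rho)$. The $N$ successors of $v_j$ are distinct, so by the Cauchy–Schwarz inequality the average in (4) is at most $\sqrt{\ln(1/\rho)/(2N)}$. The mean of $\ln(1/\rho)$ is the entropy of $\Pi_j$, which is at most $C$. Jensen's inequality now yields

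$$\epsilon_j\le(j-1)\sqrt{C/(2N)}.$$

Finally, suppose that $\mathcal A_j$ holds and the chase ends with $v_j$ as its current node. Then $\Pi_j$ is the full board, including the guess. Given this board, the guess of $X_{v_j}$ is correct with probability at most $1/N+\delta(v_j\mid\Pi_j)$. These events are disjoint for different $j$, so the probability in the lemma is at most $1/N+\sum_j\epsilon_j$. □

It remains to construct the realizations. For a word $w$, write $w|i$ for its prefix of length $i$, and $w^-$ for $w$ without its last letter.

**Lemma 6.** *Let $d\ge2$ and $s=d+1$. The pointer system with $V_j=[N]^{j-1}$ and $v[x]=vx$ has a realization in $\mathbb R^d$.*

**Proof.** We proceed by induction on $j=0,\dots,s$. At stage $j$ we have a point $q_u$ for each word $u$ with $1\le|u|\le j$. For each $w\in[N]^j$ we also have a ball $D_w$ and points $y^w_1,\dots,y^w_s$ on its boundary. They satisfy the following conditions.

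1. The points $y_i^w$ span a simplex with the center of $D_w$ in its interior, and $y_i^w=q_{w|i}$ for $i\le j$.
2. For $i>j$, the point $y_i^w$ is interior to $D_{w'}$ for every $w'\in[N]^j\setminus\{w\}$.
3. The point $q_u$ is interior to $D_w$ whenever $u^-$ is not a prefix of $w$.
4. The balls $D_w$, $w\in[N]^j$, are distinct.

For $j=0$, take a regular simplex and its circumscribed ball.

Let $j<s$, fix $w\in[N]^j$, and write $y_i=y_i^w$. Let $\lambda_1,\dots,\lambda_s$ be the barycentric coordinate functions of this simplex. Write $D_w=\{\psi\le0\}$ with $\psi(y)=\|y-c\|^2-R^2$. For small $\alpha,\beta>0$ and $x\in[N]$, define

$$g=\lambda_{j+1}+\dots+\lambda_s,\qquad t_x=\alpha x,\qquad f_x=t_x^2\,g-2t_x\lambda_{j+1},\qquad D_{wx}=\{\psi\le\beta f_x\}.$$

The function $f_x$ is affine and vanishes at $y_1,\dots,y_j$. So $D_{wx}$ is a ball close to $D_w$ whose boundary still passes through these points. Put $y_i^{wx}=y_i$ for $i\le j$.

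Let $i\ge j+2$. At $y_i$ we have $g=1$ and $\lambda_{j+1}=0$. The hyperplane $\lambda_{j+1}=0$ contains $d\ge2$ points of the sphere $\partial D_w$, so it is not tangent to the sphere. Thus $\lambda_{j+1}/g$ takes all sufficiently small positive values on the sphere near $y_i$. Choose $z_{x,i}\in\partial D_w$ with $\lambda_{j+1}/g=t_x$ there, in such a way that $z_{x,i}\to y_i$ as $\alpha\to0$. At this point,

$$f_{x'}-f_x=g\,(t_{x'}-t_x)^2>0\qquad(x'\ne x).\tag{5}$$

Also put $z_{x,j+1}=y_{j+1}$. For $i\ge j+1$, let $y_i^{wx}$ be the point of $\partial D_{wx}$ nearest to $z_{x,i}$. Define $q_{wx}=y_{j+1}^{wx}$.

Do this for all $w$, choosing first $\alpha$ and then $\beta$ sufficiently small. Every new ball and vertex is then as close as we wish to the one it came from. We check the four conditions at stage $j+1$.

- Condition 1 persists under small perturbations.
- Condition 2 for words with different parents persists in the same way. For $wx$ and $wx'$, inequality (5) still holds at $y=y_i^{wx}$ when $\beta$ is small. Hence $\psi(y)=\beta f_x(y)<\beta f_{x'}(y)$, and $y$ is interior to $D_{wx'}$.
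- Condition 3 persists for $|u|\le j$. If $u=w'x'$ with $w'\ne w$, then $q_u$ is close to $y^{w'}_{j+1}$. That point is interior to $D_w$ by the old condition 2, so $q_u$ is interior to $D_{wx}$.
- Condition 4 persists for different parents. For a common parent, the values $f_x(y_{j+1})=t_x^2-2t_x$ are distinct, so the balls are distinct.

After stage $s$, set $q(v,x)=q_{vx}$. Let $w=w(X)$. The samples of the path nodes are $q_{w|1},\dots,q_{w|s}$. By condition 3, all other samples of $P_X$ are interior to $D_w$. Condition 1 and (F4) show that $\mathrm{MEB}(P_X)=D_w$ and that every exact subset contains all $s$ path samples. By condition 4, this ball determines $w$. □

**Lemma 7.** *Let $s\ge2$. The pointer system in which $V_2,\dots,V_s$ are copies of $[N]$ and $v[x]=x$ has a realization on a sphere about the origin in $\mathbb R^{2s}$.*

**Proof.** Write $\mathbb R^{2s}$ as an orthogonal sum of $s$ planes. Let $e_j(x)$ be the unit vector at angle $x(3N)^{-j}$ in the $j$-th plane. Define

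$$q(\text{root},x)=\sqrt2\,e_1(x),\qquad q(i,x)=e_j(x)-e_{j-1}(i)\quad(i\in V_j,\ j\ge2).$$

All these points have norm $\sqrt2$.

Let $w=w(X)$, and let $q_1,\dots,q_s$ be the samples of the path nodes. They are linearly independent. Put

$$\mu_j=j-1+2^{-1/2},\qquad z=\sum_{j=1}^s\mu_je_j(w_j).$$

Then $\langle z,q_j\rangle=1$ for every $j$. Any other sample is of the form $q=q(i,x)$ with $i\in V_j$ and $i\ne w_{j-1}$, and

$$\langle z,q\rangle-1=\mu_{j-1}(1-\cos\phi)-\mu_j(1-\cos\phi'),$$

where $\phi=|i-w_{j-1}|(3N)^{1-j}\in(0,1/3]$ and $\phi'=|x-w_j|(3N)^{-j}\le\phi/3$. We have $1-\cos\phi\ge\phi^2/3$, $1-\cos\phi'\le\phi^2/18$ and $\mu_j<3\mu_{j-1}$. Hence $\langle z,q\rangle>1$.

Moreover, $z=\sum_ja_jq_j$ with the positive coefficients $a_1=(\mu_1+\dots+\mu_s)/\sqrt2$ and $a_j=\mu_j+\dots+\mu_s$ for $j\ge2$. So $c=z/\sum_ja_j$ lies in the relative interior of the simplex spanned by $q_1,\dots,q_s$.

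On $P_X$, the quantity $\|q-c\|^2=2-2\langle q,c\rangle+\|c\|^2$ is largest exactly at $q_1,\dots,q_s$. By (F4), $c$ is the center of $\mathrm{MEB}(P_X)$ and the support size is $s$. The projection of $c$ on the $j$-th plane is a positive multiple of $e_j(w_j)$, so $c$ determines $w$. □
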